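# Coherent density estimation on the simplex: boundary bias and exact minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the density estimates computed from different amalgamations of the same compositional data can always be the marginals of one distribution. We call an estimator *coherent* when they are. In dimension $d\ge2$, coherence rules out boundary correction: almost surely, a coherent estimate is unbounded or vanishes at the boundary. We determine the minimax rate of coherent estimators, linear or not, for twice continuously differentiable densities under every $L^p$ loss. Coherence is free only for $p=1$. The best mean integrated squared error has order $n^{-3/(d+3)}$, against $n^{-4/(d+4)}$ for the Dirichlet kernel estimator. A second regime, governed by the vertices, begins at a critical $p$ between $1+\sqrt2$ and $1+\sqrt3$. The rates are attained by smoothing the observations with a time-dependent Pólya urn.

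## 1. Introduction

A composition with many parts is often examined through its amalgamations, the smaller compositions obtained by merging parts (Aitchison, 1986). Their distributions are all marginals of one joint law. Estimates of these distributions need not be.

Work on density estimation on the simplex has concentrated on another requirement, good behavior at the boundary. Dirichlet kernels (Aitchison and Lauder, 1985) and beta kernels (Chen, 1999) are the standard tools. Ouimet and Tolosana-Delgado (2022) showed that the Dirichlet kernel density estimator (KDE) has no boundary bias and has mean integrated squared error (MISE) of order $n^{-4/(d+4)}$. Bertin et al. (2023) proved that it attains the minimax $L^p$ rate, which is $n^{-2/(d+4)}$ for smoothness two, when $1\le p<3$. Pointwise minimax rates are now known on much less regular domains (Bertin and Klutchnikoff, 2026).

Daayeb, Khardani and Ouimet (2025) extended the pointwise theory of the Dirichlet KDE to strongly mixing sequences. Their application starts from five market shares, forms the ten compositions $(S_i,S_j,\text{other})$, and smooths each one separately. Are the ten estimates the marginals of a single distribution? They are not, as Section 4 shows. One may then ask which estimators always give compatible answers, and how accurate they can be. This question does not seem to have been considered in the literature.

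The closest earlier results are structural. McConway (1981) showed that rules for pooling probability vectors which commute with marginalization are linear. Kallenberg (1973) and Kingman (1978) represented exchangeable increments and partitions by random weights. Bertoin and Le Gall (2003) composed the corresponding random maps. Our first theorem is a representation of the same kind, and its compactness argument comes from that literature. The main contributions are its statistical consequences: boundary bias is unavoidable, and its cost can be computed exactly for every $L^p$ loss.

Section 2 defines coherence and Section 3 states the results. Section 4 returns to the market shares, and Section 5 discusses the scope of the results. The proofs are in Section 6 and rely on three lemmas proved in Section 7.

## 2. Definitions and notations

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and
$$\mathcal S_d=\{s\in[0,1]^d:s_1+\dots+s_d\le1\}.$$
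The vertices are the basis vectors $e_1,\dots,e_d$ and $e_{d+1}=0$. Setting $s_{d+1}=1-s_1-\dots-s_d$ makes $s$ a probability vector on $[d+1]$. We write $Z\sim s$ when $\mathsf P(Z=j)=s_j$ for all $j$. The Dirichlet KDE with bandwidth $b$ is
$$\hat f_{n,b}(s)=\frac1n\sum_{i=1}^n\frac{\Gamma(1/b+d+1)}{\prod_{j=1}^{d+1}\Gamma(s_j/b+1)}\prod_{j=1}^{d+1}X_{ij}^{s_j/b}.\tag{1}$$

An *estimator* is a Borel map $T$ from $\mathcal S_d^n$ to the probability measures on $\mathcal S_d$. The density of $T(X_1,\dots,X_n)$ is denoted by $\hat f_n$, and all losses are infinite when it does not exist. The risk is
$$R_p(\hat f_n,f)=\{\mathsf E\|\hat f_n-f\|_p^p\}^{1/p}.$$

An *amalgamation* is a surjection $\pi:[D]\to[d+1]$. It maps $z\in\mathcal S_{D-1}$ to the point $\pi z\in\mathcal S_d$ with $(\pi z)_j=\sum_{k:\pi(k)=j}z_k$.

**Definition.** The estimator $T$ is *coherent* if, for every $D\ge d+1$ and Lebesgue-almost every $(z_1,\dots,z_n)\in\mathcal S_{D-1}^n$, there is a random vector $W\in\mathcal S_{D-1}$ such that $\pi W$ has law $T(\pi z_1,\dots,\pi z_n)$ for every amalgamation $\pi$.

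No linearity, continuity or symmetry in the observations is assumed, so data-driven tuning is allowed.

We write $u\ll v$ for $u\le Cv$, and $u\asymp v$ when also $v\ll u$. In risk bounds, the constants $c,C>0$ may depend on fixed parameters such as $d$ and $p$, but not on $n$ or on the estimator. We use Rosenthal's (1970) inequality: for independent and identically distributed (iid) centered variables $\xi_i$ and $q\ge2$,
$$\mathsf E\Big|\sum_{i=1}^n\xi_i\Big|^q\le C_q\{(n\mathsf E\xi_1^2)^{q/2}+n\mathsf E|\xi_1|^q\}.$$

## 3. Main results

The following assumptions will be used.

- **A1.** The sample $(X_1,\dots,X_n)$ has a joint density.
- **A2.** The observations are iid with density $f$.

Fix $L>d!$. Let $\mathcal F$ be the set of densities on $\mathcal S_d$ that extend to $C^2$ functions on $\mathbb R^d$ whose partial derivatives of order at most two are bounded by $L$.

First, we describe all coherent estimators.

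**Theorem 1 (Representation).** *An estimator $T$ is coherent if and only if there are random weights $w_{ik}\ge0$, $i\in[n]$, $k\ge0$, with total sum one, such that for almost every $x=(x_1,\dots,x_n)$, the measure $T(x)$ is the law of*
$$Y=\sum_{i=1}^n\Big(w_{i0}\,x_i+\sum_{k\ge1}w_{ik}\,e_{Z_{ik}}\Big).\tag{2}$$
*Here the $Z_{ik}\sim x_i$ are independent of each other and of the weights. The law of the weights does not depend on $x$.*

Next, we show that none of them is uniformly consistent for a density bounded away from zero, whatever the dependence between the observations.

**Theorem 2 (Boundary bias).** *Let $T$ be coherent. For almost every $x$, either $T(x)$ has no bounded density, or*
$$T(x)\{s:s_j\le y\}=o(y)\quad\text{as }y\to0,\quad\text{for every }j\in[d+1].$$
*Consequently, under A1, for every $n$ and every bounded density $f$,*
$$\|\hat f_n-f\|_\infty\ge\inf_{\mathcal S_d}f\quad\text{almost surely}.$$

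For $p\in[1,\infty)$, define
$$a_1=2+\frac{dp}{p+1},\qquad a_2=\frac{p\{d(p-2)+1\}}{p-1},\qquad a=\begin{cases}a_1,&p\le2,\\ \max(a_1,a_2),&p>2,\end{cases}$$
where $a_2$ is only needed for $p>2$.

**Theorem 3 (Lower bound).** *Suppose that A2 holds. There are two fixed, positive, infinitely differentiable densities $f_0,f_1\in\mathcal F$ such that, for every $p\in(1,\infty)$, every $n$ and every coherent estimator,*
$$\max_{r\in\{0,1\}}R_p(\hat f_n,f_r)\ge c\,n^{-1/a}.$$

To attain this bound, set
$$\varepsilon=n^{-1/a},\qquad \gamma=\frac p{p+1},\qquad h=\varepsilon^\gamma,\qquad\eta=\varepsilon^p,\qquad N=\lfloor1/\eta\rfloor.$$
For a fixed $\delta\in(0,1/4]$, let
$$u(k)=\frac{h\,k^{-\gamma}\min(k,N/k)^{-\delta}}{28(p+1)},\qquad k\in[1,N].\tag{3}$$

Start an urn with mass $x_j$ of color $j$, for $j\in[d+1]$. For $k=N,N-1,\dots,1$, in this order, draw a color with probability proportional to its current mass, and add mass $u(k)$ of that color. Let $V(x)\in\mathcal S_d$ be the final vector of proportions. This is a time-dependent Pólya urn in the sense of Pemantle (1990).

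Let $n_1=\lfloor n/2\rfloor$ and let $\bar X$ be the mean of $X_{n_1+1},\dots,X_n$. Define $\tilde f_n$ as the conditional density, given the data, of
$$(1-\eta)V(X_\iota)+\eta R,\qquad R=\sum_{k\ge1}\frac{e_{Z'_k}}{k(k+1)}.\tag{4}$$
Here $\iota$ is uniform on $[n_1]$, and the $Z_k'\sim\bar X$ are independent of each other and of $\iota$ and the urn.

**Theorem 4 (Upper bound and minimax rate).** *Suppose that A2 holds, let $p\in[1,\infty)$, and let $\delta$ be small enough in terms of $p$ and $d$. Then $\tilde f_n$ is coherent and, as $n\to\infty$,*
$$\sup_{f\in\mathcal F}R_p(\tilde f_n,f)\ \asymp\ \inf_{\hat f_n\ \mathrm{coherent}}\ \sup_{f\in\mathcal F}R_p(\hat f_n,f)\ \asymp\ n^{-1/a}.$$
*In particular, the minimax MISE of coherent estimators has order $n^{-3/(d+3)}$.*

**Remark 1.** One has $a=a_1$ exactly when $p\le p_d$, where $p_d\in(1+\sqrt2,1+\sqrt3)$ is the only root above $2$ of
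$$dp(p^2-2p-1)=(p-2)(p+1).$$
In this range, the rate is the classical one for smoothness $1+1/p$. Since Theorem 3 involves only two smooth densities, further smoothness does not help when $p>1$. Above $p_d$, the risk is driven by rare observations near a vertex, and the exponent $1/a$ tends to zero as $p\to\infty$.

**Remark 2.** An urn with constant reinforcement $b$ converges to the Dirichlet law with parameter $x/b$ (Blackwell and MacQueen, 1973). The reason for the unequal reinforcements (3) is as follows. A draw of weight $w$ spreads an observation by about $w$ and costs $w^{1+1/p}$ in bias, so a few large draws smooth the interior most cheaply. Many small draws are still needed to reach the rare colors of an observation near the boundary.

## 4. Illustration

Consider any sample of five positive shares $(S_A,\dots,S_E)$, as in Daayeb et al. (2025). Apply (1) to $(S_A,S_B,\text{other})$ and to $(S_C,S_D,\text{other})$ with arbitrary bandwidths, and normalize both estimates. Each is continuous and positive on the closed triangle. If both came from one random composition $W$, then for small $y$,
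$$cy\le\mathsf P(1-W_A-W_B\le y)\le\mathsf P(W_C+W_D\le y)\le Cy^2,$$
which is impossible. Two of the ten estimates therefore already contradict each other, although the discrepancy may be numerically small.

For three-part compositions, $p_2\approx2.54$. The table gives the exponent of $1/n$ in the minimax risk.

| Loss | $L^1$ | $L^2$ | $L^3$ | $L^4$ |
|---|---|---|---|---|
| All estimators | $1/3$ | $1/3$ | $1/3$ | $1/3$ |
| Coherent estimators | $1/3$ | $3/10$ | $2/9$ | $3/20$ |

## 5. Discussion

Coherence concerns one rule, applied to all amalgamations without knowledge of how many classes each part contains. That knowledge changes the problem. Choose an observation $z_i$ at random, draw multinomial counts from it, and then draw from the Dirichlet law whose parameters are the counts plus one. This is the Bernstein–Durrmeyer kernel (Derriennic, 1985), which preserves the uniform density. Its amalgamations depend only on the merged data and the group sizes $|\pi^{-1}(j)|$. Compatible estimates can thus be obtained by recording those sizes.

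Theorem 2 allows arbitrary dependence. The lower bound of Theorem 3 applies to any class of mixing processes that contains the iid sequences with densities $f_0$ and $f_1$. The upper bound is proved here only for iid data. Its extension to mixing sequences remains open, as does the best rate when compatibility is required only up to a fixed number $D$ of parts.

## 6. Proofs

Write $t_i=\sum_{k\ge0}w_{ik}$. Then (2) reads
$$Y=\sum_iM_i,\qquad M_i=t_ix_i+\sum_{k\ge1}w_{ik}(e_{Z_{ik}}-x_i)\in t_i\mathcal S_d.\tag{5}$$

### 6.1. Proof of Theorem 1

Suppose that (2) holds. Given $z_1,\dots,z_n$, define $W$ by the same formula in $\mathcal S_{D-1}$. An amalgamation is affine, and $Z\sim z$ implies $\pi(Z)\sim\pi z$. Preimages of null sets under amalgamations are null. Hence $T$ is coherent.

For the converse, let $\mathcal W$ be the set of arrays $\{t_i,(w_{ik})_{k\ge1}\}_{i\in[n]}$ with
$$\sum_it_i=1,\qquad w_{i1}\ge w_{i2}\ge\dots\ge0,\qquad\sum_{k\ge1}w_{ik}\le t_i.$$
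This set is compact in the product topology. For a law $\Pi$ on $\mathcal W$, let $T_\Pi(x)$ be the law of (5). The centered terms in (5) are orthogonal and $w_{ik}\le1/k$, so $Y$ depends continuously in $L^2$ on the array. Therefore $\Pi\mapsto T_\Pi(x)$ is continuous for each $x$.

Let $\mathsf d$ be the Wasserstein distance of order one, and let $\xi$ be uniform on $\mathcal S_d^n$. By compactness and bounded convergence, it suffices to find laws $\Pi_m$ with
$$\mathsf E\,\mathsf d\{T_{\Pi_m}(\xi),T(\xi)\}\to0,\qquad m\to\infty.\tag{6}$$

Take $D=nm$ parts, indexed by $(l,k)\in[n]\times[m]$. Given $\xi$, draw independent $Z_{lk}\sim\xi_l$. Put $\pi(l,k)=Z_{lk}$ and $N_{lj}=\#\{k:Z_{lk}=j\}$. The event $G$ that all $N_{lj}\ge1$ has probability tending to one, and $\pi$ is an amalgamation on $G$.

Independently, draw independent Dirichlet vectors $z_1,\dots,z_n$. The vector $z_i$ has parameter $1$ at the parts $(i,k)$ and parameter $\beta_m>0$ at the other parts. Let $\xi'=(\pi z_1,\dots,\pi z_n)$. Given $(\xi,\pi)$, on $G$, the $\xi_i'$ are independent Dirichlet vectors with parameters $N_{ij}+\beta_m\sum_{l\ne i}N_{lj}$. There are finitely many possible counts. By Scheffé's lemma, we may take $\beta_m$ so small that this conditional law is always within $1/m$ in total variation of the one with parameters $N_{ij}$.

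It follows that $\xi'-\xi\to0$ in probability. Moreover, given $G$, the vectors $(N_{ij})_j$ are independent and uniform over the positive integer vectors with sum $m$. By the multinomial theorem, the average of the corresponding Dirichlet densities is constant. So the law of $\xi'$ tends to the uniform law in total variation.

By Lusin's theorem, $T$ is uniformly continuous on compact sets of nearly full measure. The last two facts therefore give $\mathsf E\,\mathsf d\{T(\xi'),T(\xi)\}\to0$. The law of $(z_1,\dots,z_n)$ is absolutely continuous. By Fubini's theorem, we can fix its value for each $m$, outside the exceptional set in the definition of coherence, so that this convergence persists.

Let $W=(W_{lk})$ be the vector given by coherence for these fixed data, taken independent of $(\xi,\pi)$. Given $(\xi,\pi)$, on $G$, the vector $\pi W=\sum_{l,k}W_{lk}e_{Z_{lk}}$ has law $T(\xi')$. Given only $\xi$, it has law $T_{\Pi_m}(\xi)$, where $\Pi_m$ is the law of the row sums and the decreasingly ordered rows of $W$. Since $\mathsf d$ is convex and bounded, the expectation in (6) is at most
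$$\mathsf E\,\mathsf d\{T(\xi'),T(\xi)\}+C\,\mathsf P(G^c)\to0.\qquad\square$$

### 6.2. Proof of Theorem 2

We may assume that (2) holds for every $x$. For $\lambda>0$ and $v\in(0,1)$, let
$$\varphi_i(v)=e^{-\lambda w_{i0}v}\prod_{k\ge1}\big(1-v+ve^{-\lambda w_{ik}}\big).\tag{7}$$
If $B$ is a nonempty proper subset of $[d+1]$ and $v_i=\sum_{j\in B}x_{ij}$, then
$$\mathsf E\exp\Big(-\lambda\sum_{j\in B}Y_j\Big)=\mathsf E\prod_i\varphi_i(v_i).$$

Substitute $v_i=1-e^{-\theta_i}$ and call the right-hand side $\mathcal L_\lambda(\theta)$. Write $\theta^B(x)$ for the point $\theta\in(0,\infty)^n$ determined by $B$ and $x$. Each factor in (7) is log-convex in $\theta_i$, being of the form $\exp\{-\lambda w_{i0}(1-e^{-\theta_i})\}$ or $q+(1-q)e^{-\theta_i}$ with $q\in(0,1]$. Products and mixtures of log-convex functions are log-convex. Thus
$$\Theta(\theta)=\limsup_{\lambda\to\infty}\frac{\log\mathcal L_\lambda(\theta)}{\log\lambda}\in[-\infty,0]$$
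is convex, and so is the set $\mathcal C=\{\Theta\le-1\}$.

Suppose that $T(x)$ has a bounded density for some $x$ in the interior of $\mathcal S_d^n$, since otherwise the dichotomy is trivial. For any such $x$,
$$\mathsf P(Y_j\le y)=O(y),\qquad\mathsf P(Y_1+Y_2\le y)=O(y^2),$$
where the second bound uses $d\ge2$. The first bound gives $\theta^{\{j\}}(x)\in\mathcal C$. The second gives a point $\theta^*$ with $\Theta(\theta^*)\le-2$.

Every interior point of $\mathcal C$ is a convex combination of $\theta^*$, with positive weight, and a point of $\mathcal C$. So $\Theta<-1$ in the interior of $\mathcal C$. The boundary of a convex set is Lebesgue null. Hence, for almost every $x$ such that $T(x)$ has a bounded density, $\Theta\{\theta^{\{j\}}(x)\}<-1$ for every $j$, and
$$\mathsf P(Y_j\le y)\le e\,\mathcal L_{1/y}\{\theta^{\{j\}}(x)\}=o(y).$$

Finally, if $\|\hat f_n-f\|_\infty<\inf f$, then $\hat f_n$ is bounded above and away from zero. This can happen only on a null set of samples. $\square$

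### 6.3. Proof of Theorem 3

Take $f_0=d!$ and $f_1=f_0-\partial_1\zeta$. Here $\zeta\ge0$ is a fixed nonzero smooth function, compactly supported in $\mathrm{Int}(\mathcal S_d)\cap\{s_1>1/2\}$. Let $m_r$ and $\sigma_r^2$ be the mean and variance of $X_{11}$ under $f_r$, and let
$$\mu_r=\mathsf E_r\{X_{11}(1-X_{11})\}=m_r(1-m_r)-\sigma_r^2.$$
Scale $\zeta$ down so that $f_1$ is positive, $f_1\in\mathcal F$ and $m_1<1/2$. Integration by parts gives $m_1>m_0$ and $\mu_1<\mu_0$. Hence $\sigma_1^2/\mu_1>\sigma_0^2/\mu_0$.

In this proof, $\varepsilon$ denotes any sufficiently small number that bounds both risks. Set $h=\varepsilon^{p/(p+1)}$ and $\eta=\varepsilon^p$. It suffices to show that $n\gg\varepsilon^{-a_1}$, and that $n\gg\varepsilon^{-a_2}$ when $p>2$.

Let $Y$ be given by (2) with $x_i=X_i$, so that $\hat f_n$ is its conditional density given the sample. The weights are independent of the sample. With $1/p+1/p'=1$, Hölder's inequality gives
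$$|\mathsf E_r\phi(Y)-\mathsf E_r\phi(X_1)|\le\varepsilon\|\phi\|_{p'}.\tag{8}$$
Let $I$ be the first index maximizing $t_i$, and let $\vartheta=1-t_I$.

*Step 1: one observation carries nearly all the weight.* By (5), $\mathsf E_rY_1=m_r$ and
$$\mathsf{Var}_r(Y_1)=A\sigma_r^2+B\mu_r,\qquad A=\mathsf E\sum_it_i^2,\qquad B=\mathsf E\sum_i\sum_{k\ge1}w_{ik}^2.$$
Taking $\phi(s)=s_1^2$ in (8) yields $|(A-1)\sigma_r^2+B\mu_r|\ll\varepsilon$ for $r=0,1$. This linear system is invertible, so $1-A\ll\varepsilon$. As $\sum_it_i^2\le t_I$, we obtain
$$\mathsf E\vartheta\ll\varepsilon.\tag{9}$$

*Step 2: the tail of $\vartheta$.* For $\lambda\ge1$, with $\varphi_i$ as in (7), put
$$G_{ir}=\int\varphi_i(s_1)f_r(s)\,\mathrm ds,\qquad\Phi_r(\lambda)=\mathsf E_re^{-\lambda Y_1}=\mathsf E\prod_iG_{ir}.$$
Since $f_0=f_1$ on $\{s_1\le1/2\}$, inequality (8) gives
$$\Phi_0(\lambda)-\Phi_1(\lambda)\ll\varepsilon\lambda^{1/p-1}+e^{-\lambda/2}.\tag{10}$$
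For all values of the weights, $G_{i0}-G_{i1}=-\int\varphi_i'(s_1)\zeta(s)\,\mathrm ds\ge0$.

Suppose that $1/2<\lambda\vartheta\le1$. For $i\ne I$, we have $\lambda t_i\le1$, so $\varphi_i\ge e^{-\lambda t_i}\ge e^{-1}$ and
$$-\varphi_i'/\varphi_i\ge\lambda w_{i0}+\sum_{k\ge1}(1-e^{-\lambda w_{ik}})\ge\lambda t_i/2.$$
As $G_{i0}\le1$, it follows that $G_{i1}\le G_{i0}e^{-c\lambda t_i}$. Also, $\prod_{i\ne I}G_{i0}\ge e^{-1}$. Jensen's inequality gives $\varphi_I(v)\ge e^{-\lambda v}$, whence $G_{I0}\gg1/\lambda$. On this event, therefore,
$$\prod_iG_{i0}-\prod_iG_{i1}\ge(1-e^{-c/2})\prod_iG_{i0}\gg1/\lambda.$$
Comparison with (10) shows that
$$\mathsf P(1/2<\lambda\vartheta\le1)\ll\varepsilon\lambda^{1/p}+\lambda e^{-\lambda/2}.$$

Sum this over the values $\lambda=2^kh^{-1/p}$, $k\ge0$, that are below $1/y$. Add the bound $\mathsf P(\vartheta>h^{1/p})\ll\varepsilon h^{-1/p}=h$ from (9). The result is
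$$\mathsf P(\vartheta>y)\ll h+\varepsilon y^{-1/p},\qquad y>0.\tag{11}$$
Since $p>1$, integrating over $(0,h)$ gives
$$\mathsf E\min(\vartheta/h,1)\ll h.\tag{12}$$

*Step 3: the estimator smooths at scale at most $h$.* Let $\psi(z)=z-1+e^{-z}$. For $z\ge0$ and $v\in(0,1)$,
$$zv+\log(1-v+ve^{-z})\ge v(1-v)\psi(z).$$
Indeed, both sides vanish at $z=0$, and the derivative of the left side is $v(1-v)(1-e^{-z})/(1-v+ve^{-z})$.

Take $\lambda=1/h$ and $Q=\sum_{k\ge1}\psi(w_{Ik}/h)$. Then $\varphi_I(v)\ge e^{-v/h}\{1+v(1-v)Q\}$. With $\ell=\int e^{-s_1/h}f_0(s)\,\mathrm ds\ll h$, it follows that
$$\Phi_0(1/h)\ge\mathsf E\{(\ell+ch^2Q)e^{-\vartheta/h}\}.$$
By (8), the left side is at most $\ell+C\varepsilon h^{1-1/p}=\ell+Ch^2$. Using (12), we conclude that $\mathsf E(Qe^{-\vartheta/h})\ll1$.

Hence there is a constant $C_0$ such that the event $\{\vartheta\le h,\ Q\le C_0\}$ has probability at least $7/8$. Because $\psi(z)\asymp\min(z,z^2)$, on this event $\sum_{k\ge1}w_{Ik}^2\ll h^2$. By (5), on the same event, the Euclidean distance satisfies
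$$\mathsf E(|Y-X_I|\mid\text{weights})\le C_1h.\tag{13}$$

*Step 4: the bound $n\gg\varepsilon^{-a_1}$.* Work under $f_0$. Let $H=8C_1h$, and define on $\mathbb R^d$
$$\phi(y)=(1-|y|/H)_+,\qquad\bar\phi(y)=\mathsf E\phi(y-X_1),\qquad\Psi(y)=\sum_i\{\phi(y-X_i)-\bar\phi(y)\}.$$
We bound $\mathsf E\Psi(Y)$ from below. By (13) and the bound $\bar\phi\ll h^d$, the term $i=I$ contributes at least $(7/8)^2-Ch^d$.

For $i\ne I$, condition on the weights. The vector $Y-M_i$ is independent of $X_i$, so the $i$th term has mean zero when evaluated at $Y-M_i$. Both $\phi$ and $\bar\phi$ are $1/H$-Lipschitz, and $|M_i|\le t_i$. The terms $i\ne I$ therefore contribute at most $2\mathsf E\vartheta/H\ll h^{1/p}$ in absolute value. Thus $\mathsf E\Psi(Y)\ge1/2$ for small $\varepsilon$.

On the other hand, $\mathsf E\Psi(s)=0$ for each fixed $s$. Hölder's inequality, followed by Rosenthal's (or Jensen's if $p'<2$), gives
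$$\frac12\le\mathsf E\int_{\mathcal S_d}\Psi\,(\hat f_n-f_0)\le\varepsilon\{\mathsf E\|\Psi\|_{p'}^{p'}\}^{1/p'}\ll\varepsilon\{1+(nh^d)^{1/2}\}.$$
So $n\gg\varepsilon^{-2}h^{-d}=\varepsilon^{-a_1}$.

*Step 5: the bound $n\gg\varepsilon^{-a_2}$.* By (11), there is a constant $C_2$ such that the numbers $c_i=\mathsf P(I=i,\ \vartheta\le C_2\eta)$ have sum at least $1/2$.

Let $\mathcal V=2(C_2+1)\eta\,\mathcal S_d$, a neighborhood of the vertex $0$. If $X_I\in\eta\mathcal S_d$ and $\vartheta\le C_2\eta$, then given the sample and the weights, the mean of $Y_1+\dots+Y_d$ is at most $(C_2+1)\eta$. By Markov's inequality,
$$\int_{\mathcal V}\hat f_n\ge\frac12\sum_ic_i\mathbf 1\{X_i\in\eta\mathcal S_d\}.$$
The set $\mathcal V$ has volume of order $\eta^d$. By Hölder's inequality,
$$\mathsf E\int_{\mathcal V}\hat f_n^{\,p}\gg\eta^{d(1-p)}\sum_ic_i^p\,\eta^d\gg\eta^{d(2-p)}n^{1-p}.$$
The left side is at most $C(\varepsilon^p+\eta^d)\ll\varepsilon^p$. Rearranging gives $n\gg\varepsilon^{-a_2}$. $\square$

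### 6.4. Proof of Theorem 4

Merging colors in an urn produces an urn with the same reinforcements. The sample mean and $R$ also commute with merging. Running (4) on $z_1,\dots,z_n$ thus provides the vector $W$ required for coherence.

The lower bound follows from Theorem 3 for $p>1$. For $p=1$, it is the classical bound $n^{-2/(d+4)}$ for unrestricted estimators; see Bertin et al. (2023, Equation (3)). It remains to prove the upper bound.

Note that $h\eta^\gamma=\eta$. From (3),
$$U:=\sum_{k=1}^Nu(k)\le\frac{hN^{1-\gamma}}{28}\le\frac1{28},\qquad\sum_{k=1}^Nu(k)^{1+1/p}\le\varepsilon\sum_{k=1}^N\frac{\min(k,N/k)^{-\delta}}k\ll\varepsilon.\tag{14}$$

Condition on $\bar X$. By Lemma 2, $R$ has a bounded density $r$. If $K(x,\cdot)$ is the density of $(1-\eta)V(x)+\eta R$, then
$$\tilde f_n=n_1^{-1}\sum_{i\le n_1}K(X_i,\cdot).$$

*Bias.* The operator $\mathcal Kg=\int K(x,\cdot)g(x)\,\mathrm dx$ factors as $\mathcal AP_{\tilde u_1}\cdots P_{\tilde u_N}$. Here $P_w$ is the operator of Lemma 1,
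$$\tilde u_k=\frac{u(k)}{1+\sum_{l\ge k}u(l)}\le u(k),\qquad\mathcal Ag(y)=(1-\eta)^{-d}\,\mathsf E\,(g\mathbf 1_{\mathcal S_d})\Big(\frac{y-\eta R}{1-\eta}\Big).$$
By Lemma 1 and (14), $\mathcal K$ and all its partial products have norm $O(1)$ on every $L^q$.

We have $|\mathcal Af-f|\ll\eta$ where all $d+1$ coordinates exceed $\eta$. The remaining set has volume $O(\eta)$, and $|\mathcal Af-f|\ll1$ on it. Telescoping the product gives, uniformly in $\bar X$,
$$\|\mathcal Kf-f\|_p\ll\eta^{1/p}+\sum_ku(k)^{1+1/p}\ll\varepsilon.$$

*A bound on the kernel.* Since $r$ is supported in $\mathcal S_d$,
$$K(x,y)\le\|r\|_\infty\,\eta^{-d}\sup_{y'}\mathsf P\{|V(x)-y'|_\infty\le2\eta\}\ll\|r\|_\infty\Lambda(x),\tag{15}$$
with $\Lambda$ and $\rho$ as in Lemma 3. For $q\ge1$, we have $\int\Lambda^q\ll\mathcal I_q^d$, where $\mathcal I_q=\int_0^1\rho(v)^{-q}\,\mathrm dv$. By (3),
$$\mathcal I_q\ll\eta^{1-q}+h^{-q}\int_{1/N}^1v^{-q\gamma}\min(1/v,Nv)^{q\delta}\,\mathrm dv.$$
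Bound the minimum by $1/v$ if $q\gamma\le1$, and by $Nv$ otherwise. If $q\gamma\ne1$ and $\delta$ is small, this gives
$$\mathcal I_q\ll h^{-q}+\eta^{1-q}.\tag{16}$$
If $q\gamma=1$, the two terms in (16) are equal, and the bound holds with an extra factor $N^{q\delta}$.

*Stochastic error for $p\le2$.* By (15), (16) with $q=1$, and Lemma 2,
$$\mathsf E\|\tilde f_n-\mathcal Kf\|_2^2\ll n^{-1}\,\mathsf E\|r\|_\infty\int\Lambda\ll(nh^d)^{-1}=\varepsilon^2.$$

*Stochastic error for $p>2$.* By (15),
$$\int K(x,y)^2f(x)\,\mathrm dx\ll\|r\|_\infty\,\mathcal K\Lambda(y),\qquad\iint K^p\ll\|r\|_\infty^{p-1}\int\Lambda^{p-1}.$$
Apply Rosenthal's inequality at each $y$ and integrate, using the boundedness of $\mathcal K$ on $L^{p/2}$. Then average over $\bar X$ by Lemma 2. This yields
$$\mathsf E\|\tilde f_n-\mathcal Kf\|_p^p\ll n^{-p/2}\mathcal I_{p/2}^d+n^{1-p}\mathcal I_{p-1}^d.$$
Inserting (16) produces four terms:
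$$(nh^d)^{-p/2},\qquad n^{-p/2}\eta^{d(1-p/2)},\qquad(nh^d)^{1-p},\qquad n^{1-p}\eta^{d(2-p)}.$$

The first and fourth are at most $\varepsilon^p$, because $a\ge a_1$ and $a\ge a_2$. The second and third are at most $\varepsilon^{p+c}$ for some $c>0$ that does not depend on $\delta$. For the second, this follows from
$$a_2-\{2+d(p-2)\}=\frac{(d-1)(p-2)}{p-1}>0.$$
The third is at most $\varepsilon^{2(p-1)}$.

If $\gamma p/2=1$, the first two terms coincide. If $\gamma(p-1)=1$, the last two coincide. In either case, the spare factor $\varepsilon^c$ absorbs $N^{dq\delta}$ for small $\delta$. This completes the proof. $\square$

## 7. Technical lemmas

The first lemma describes one draw from the urn.

**Lemma 1.** *Let $w\in(0,1/2]$. Let $P_w$ be the linear operator sending the density of $X$ to that of $(1-w)X+we_Z$, where $Z\sim X$ given $X$. Then $P_w$ has norm at most $e^{Cw}$ on $L^q(\mathcal S_d)$ for every $q\in[1,\infty]$, and*
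$$\|P_wf-f\|_p\ll w^{1+1/p},\qquad f\in\mathcal F.$$

*Proof.* A change of variables gives
$$P_wf(y)=(1-w)^{-d-1}\sum_{j=1}^{d+1}(y_j-w)_+\,f\Big(\frac{y-we_j}{1-w}\Big).$$
So $P_w$ has norm at most $(1-w)^{-d-1}$ on $L^\infty$. It is a contraction on $L^1$, and interpolation gives the first claim.

Using the extension of $f$ to $\mathbb R^d$, let $F_y(w)$ be the same expression with $y_j-w$ in place of $(y_j-w)_+$. Then $F_y(0)=f(y)$, $F_y''$ is uniformly bounded, and
$$F_y'(0)=(d+1)f(y)-(d+1)f(y)+\nabla f(y)^\top\sum_jy_j(y-e_j)=0.$$
Hence $|P_wf(y)-f(y)|\ll w^2+\sum_j(w-y_j)_+$. The right side has $L^p$ norm $O(w^{1+1/p})$. $\square$

The other two lemmas use Fourier transforms. For $\omega\in\mathbb R^d$, set $\omega_{d+1}=0$. If $Z\sim x$, then
$$|\mathsf Ee^{\mathrm i\omega^\top e_Z}|^2=1-2\sum_{j<l}x_jx_l\{1-\cos(\omega_j-\omega_l)\}.$$
So, for each pair $j\ne l$,
$$|\mathsf Ee^{\mathrm i\omega^\top e_Z}|\le\exp[-x_jx_l\{1-\cos(\omega_j-\omega_l)\}].\tag{17}$$

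**Lemma 2.** *Suppose that A2 holds. Given $\bar X$, the vector $R$ in (4) almost surely has a bounded density $r$. For every $q>0$, $\mathsf E\|r\|_\infty^q=O(1)$ as $n\to\infty$, uniformly in $f\in\mathcal F$.*

*Proof.* Let $\tau=|\omega|_\infty$ and $m=\min_{j\in[d+1]}\bar X_j$. At least $\sqrt\tau-2$ positive integers $k$ satisfy $\tau/\{k(k+1)\}\in[1/4,1]$. Apply (17) with $|\omega_j|=\tau$ and $l=d+1$. The characteristic function of $R$ is then at most $C\exp(-cm^2\sqrt\tau)$ in modulus. Fourier inversion gives $\|r\|_\infty\ll m^{-4d}$.

Let $n_2=n-n_1$ and $q'=4dq$. For $n_2\ge2q'$, the arithmetic–geometric mean inequality and Jensen's inequality give
$$\mathsf E\bar X_j^{-q'}\le\big(\mathsf EX_{1j}^{-q'/n_2}\big)^{n_2}\le\big(\mathsf EX_{1j}^{-1/2}\big)^{2q'}.$$
This is bounded because $f\le L$. $\square$

The last lemma shows that the urn spreads its mass, even when it starts near the boundary.

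**Lemma 3.** *Let $\rho(v)=u\{\min(1/v,N)\}$. Let $\Lambda(x)=\prod_{j\ne l}\rho(x_j)^{-1}$, where $x_l$ is a largest of the $d+1$ coordinates of $x$. For large $n$, uniformly in $x\in\mathcal S_d$,*
$$\sup_y\mathsf P\{|V(x)-y|_\infty\le2\eta\}\ll\eta^d\Lambda(x).$$

*Proof.* Let $\chi$ be the characteristic function of $V(x)$. We use Esseen's (1968) concentration inequality, which follows by integrating a product of Fejér kernels:
$$\sup_y\mathsf P\{|V(x)-y|_\infty\le2\eta\}\ll\eta^d\int_{|\omega|_\infty\le1/(2\eta)}|\chi(\omega)|\,\mathrm d\omega.\tag{18}$$

The function $u$ is continuous and strictly decreasing, with
$$u(k)/u(k')\le(k'/k)^{5/4}\ \text{ for }k\le k',\qquad u(N)\asymp\eta,\qquad u(N/4)\le\eta.\tag{19}$$
For $\tau\in[1/u(1),1/\eta]$, let $k(\tau)\in[1,N/4]$ solve $u(k)=1/\tau$. Set $k(\tau)=0$ for smaller $\tau$. We claim that
$$|\chi(\omega)|\le\exp\{-cx_jx_l\,k(\tau)\}\quad\text{whenever }\tau=|\omega_j-\omega_l|\le1/\eta.\tag{20}$$

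To prove this, assume that $k(\tau)\ge1$ and put $J=\lceil k(\tau)\rceil$. Then $2J\le4k(\tau)\le N$.

Realize each draw by selecting either the initial mass or one of the masses added earlier, with probability proportional to size. In the first case, call the draw *fresh* and give it an independent color with law $x$. Otherwise, copy the color of the selected mass. The selections are independent of each other and of the fresh colors. Each draw fails to be fresh with probability at most $U$.

Call a draw *isolated* if it is fresh and never copied. Let $F$ count the draws with index $k\le2J$ that are not fresh. A draw can be copied only by a draw of smaller index. Each draw counted by $F$ prevents at most two draws from being isolated, namely itself and the one it copies. So at least $J-2F$ indices in $(J,2J]$ are isolated.

Given the selections, the isolated draws contribute independent summands $u(k)e_{Z_k}/(1+U)$ to $V(x)$, and these are independent of the remaining summands. For $k\in(J,2J]$, (19) gives $u(k)\tau\in[4^{-5/4},1]$. By (17), each isolated index in this range contributes a factor of modulus at most $e^{-\theta}$, where $\theta=cx_jx_l\le1$. Since $e^{2\theta}-1\le7\theta$ and $U\le1/28$,
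$$|\chi(\omega)|\le e^{-\theta J}\,\mathsf Ee^{2\theta F}\le\exp(-\theta J+14JU\theta)\le e^{-\theta J/2}.$$
This proves (20).

Now $x_l\ge1/(d+1)$. Take the geometric mean of (20) over $j\ne l$, and use the volume-preserving change of variables $\omega\mapsto(\omega_j-\omega_l)_{j\ne l}$. The integral in (18) is at most
$$\prod_{j\ne l}2\int_0^{1/\eta}\exp\{-cx_jk(\tau)\}\,\mathrm d\tau.$$
If $x_j\le1/N$, the $j$th integral is at most $1/\eta\ll1/\rho(x_j)$. If $x_j>1/N$, then (19) gives $x_jk(\tau)\ge\{\tau\rho(x_j)\}^{4/5}$ for $\tau\ge1/\rho(x_j)$, so the integral is again $O\{1/\rho(x_j)\}$. $\square$
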